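# NECESSARY AND SUFFICIENT REGULARITY ASSUMPTIONS FOR THE CLASSICAL SECOND-ORDER SUFFICIENT OPTIMALITY CONDITION

Claude

*Autonomous unpublished manuscript*

## § 1. INTRODUCTION

Let $X$, $Y$ be real Banach spaces, $C\subset X$ and $K\subset Y$ closed convex sets, $f$ a functional on $X$ and $F$ a map from $X$ into $Y$. We study the problem

$$(\mathrm I)\ \begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

For a cone $K$, Luu [1], extending Maurer and Zowe [2], proved that at a point which is regular in the sense of [3], [4] the feasible set is approximated by the linearizing cone. From this Luu deduced that a regular Kuhn–Tucker point is a local solution if the Hessian of the Lagrangian is coercive on that cone [1, Theorem 3.1].

Other results concern the critical cone. Coercivity on it is sufficient in finite dimensions, and for finitely many inequalities together with an equation whose derivative has closed range [5], [6]. In general it is not sufficient (see Dunn [7]). The usual remedies are to enlarge the cone [8, Theorem 3.63] or to restrict the Hessian. The Hessian is then assumed to be a Legendre form [8] or, in the no-gap theory of Christof and Wachsmuth [9], to be weakly lower semicontinuous and non-degenerate. An approximation property related to that of [1], [2] is obtained under metric regularity in [10].

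Here we determine exactly which constraints make the coercivity test valid for all objectives. Gould and Tolle [11] answered the analogous question for the first-order necessary condition. To our knowledge it has not been answered for the second-order sufficient condition. We treat the classical test only, with one norm and without curvature terms.

The paper is arranged as follows. In Section 2 we find the exact condition on the linearized constraints under which the approximation theorem of [1] holds for all differentiable $F$, and we introduce two weaker kinds of approximation. Section 3 contains the main result, Theorem 3.1. For any convex cone which carries a coercive form, such as the linearizing or the critical cone in the test, it gives a necessary and sufficient condition for coercivity on that cone to imply optimality. If $X$ is a Hilbert space, the condition has a simple geometric form, and it also allows the multiplier to vary with the direction in a compact set. Section 4 gives explicit answers for two classes of problems. It ends with an example in which the test is valid although both regularity and the approximation property fail.

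## § 2. APPROXIMATION PROPERTIES FOR THE FEASIBLE SET OF PROBLEM (I)

Let $M=C\cap F^{-1}(K)$ and $\bar x\in M$, and let $F$ be Fréchet differentiable at $\bar x$. Put $\bar y=F(\bar x)$, $A=F'(\bar x)$ and

$$C(\bar x)=\mathbb R_+(C-\bar x),\qquad K(\bar y)=\mathbb R_+(K-\bar y),$$

$$L=\{u\in C(\bar x)\mid Au\in K(\bar y)\}.$$

The point $\bar x$ is called regular if $AC(\bar x)-K(\bar y)=Y$. In that case the generalized open mapping theorem [3], [4] gives a number $\kappa$ such that each $y\in Y$ can be written as

$$y=A\xi-\eta,\qquad \xi\in C(\bar x),\quad \eta\in K(\bar y),\quad \|\xi\|\le\kappa\|y\|. \tag{2.1}$$

Throughout, $\Gamma\subset X$ is a convex cone containing $0$, not necessarily closed, and $d$ denotes distance. To a sequence $x_n\to\bar x$ with $x_n\ne\bar x$ we attach

$$t_n=\|x_n-\bar x\|,\qquad u_n=(x_n-\bar x)/t_n,$$

and we call the $u_n$ its *directions*. The sequence is *feasible* if it lies in $M$.

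**DEFINITION 2.1** ([1], [2]). *The set $M$ is approximated at $\bar x$ by $\Gamma$ if $d(x-\bar x,\Gamma)=o(\|x-\bar x\|)$ for $x\in M$, that is, if $d(u_n,\Gamma)\to0$ for every feasible sequence.*

**THEOREM 2.1.** *Fix $C,K,\bar x,\bar y,A$, and consider maps $F$ with $F(\bar x)=\bar y$, $F'(\bar x)=A$. The following statements are equivalent:*

(i) *$M$ is approximated at $\bar x$ by $\Gamma$ for every such $F$;*

(ii) *the same holds for every such $F$ of class $C^1$ on $X$;*

(iii) *$d(u_n,\Gamma)\to0$ whenever $u_n\in C(\bar x)$, $\|u_n\|=1$ and $d(Au_n,K(\bar y))\to0$.*

*If $\bar x$ is regular, they hold for $\Gamma=L$.*

*Proof.* The directions of a feasible sequence lie in $C(\bar x)$ and satisfy $Au_n=(F(x_n)-\bar y)/t_n+o(1)$. Hence (iii) implies (i), which implies (ii).

Suppose that (iii) fails. Then there are $\varepsilon>0$, unit vectors $u_n\in C(\bar x)$ and $y_n\in Y$ with

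$$d(u_n,\Gamma)\ge\varepsilon,\qquad Au_n+y_n\in K(\bar y),\qquad \sum\|y_n\|<\infty .$$

Take $\varphi_n\in X^*$ with $\|\varphi_n\|=\varphi_n(u_n)=1$, and a smooth real function $\psi$ with support in $(1/2,2)$ and $\psi(1)=1$. Choose $t_n>0$ successively, so small that

$$\bar x+t_nu_n\in C,\qquad \bar y+t_n(Au_n+y_n)\in K,\qquad t_n\le t_{n-1}/2,$$

and that $2t_n\le t_m|\varphi_n(u_m)|$ for each $m<n$ with $\varphi_n(u_m)\neq0$. Define

$$F(\bar x+h)=\bar y+Ah+\sum_n t_n\,\psi(\varphi_n(h)/t_n)\,y_n .$$

The series and its derived series converge uniformly. So $F$ is of class $C^1$, $F(\bar x)=\bar y$ and $F'(\bar x)=A$. At $h=t_mu_m$ the $m$-th term equals $t_my_m$ and all other terms vanish. Thus $\bar x+t_mu_m\in M$, and (ii) fails.

Finally, let $\bar x$ be regular, $u\in C(\bar x)$ and $Au+y\in K(\bar y)$. With $\xi$ as in (2.1) we have $u+\xi\in L$. Therefore $d(u,L)\le\kappa\, d(Au,K(\bar y))$, which gives (iii). ∎

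*Remark 2.1.* Condition (iii) is a form of bounded regularity in the sense of Bauschke and Borwein [12]. It requires no rate of convergence. Theorem 2.1 contains [1, Theorem 2.2].

For the second-order test, Definition 2.1 asks too much, and we now weaken it. By a *form* we mean a continuous quadratic form $Q$ on $X$. Its symmetric bilinear form is written $Q(x,y)$, and $\|Q\|$ is the norm of the latter. We call $Q$ *coercive on* $\Gamma$ if $Q(z)\ge\sigma\|z\|^2$ on $\Gamma$ for some $\sigma>0$. The space $X\otimes X$ carries the projective norm

$$\|\tau\|_\pi=\inf\Big\{\sum\|a_i\|\|b_i\|\ \Big|\ \tau=\sum a_i\otimes b_i\Big\}.$$

Its dual is the space of bounded bilinear forms on $X$.

**DEFINITION 2.2.** *A sequence of unit vectors $u_n$ is approximated in the mean by $\Gamma$ if there is $c\ge0$ with the following property. For all $\varepsilon>0$ and $N$ there are finitely many weights $\alpha_n\ge0$ $(n\ge N)$ of sum $1$ and vectors $z_1,\dots,z_p\in\Gamma$ such that*

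$$\Big\|\sum_n\alpha_n\,u_n\otimes u_n-\sum_j z_j\otimes z_j\Big\|_\pi<\varepsilon,\qquad \sum_j\|z_j\|^2\ge c. \tag{2.2}$$

*The approximation is strict if $c$ can be taken positive.*

If $Q(z)\ge\sigma\|z\|^2$ on $\Gamma$ with $\sigma\ge0$, then (2.2) gives $\sum\alpha_nQ(u_n)\ge\sigma c-\varepsilon\|Q\|$. Hence

$$\limsup Q(u_n)\ge\sigma c. \tag{2.3}$$

**LEMMA 2.1.** *A sequence of unit vectors $u_n$ is approximated in the mean by $\Gamma$ if and only if $\limsup Q(u_n)\ge0$ for every form $Q$ which is non-negative on $\Gamma$.*

*Proof.* Necessity is (2.3). Suppose that (2.2) with $c=0$ cannot be met for some $\varepsilon$ and $N$. The differences occurring in (2.2) form a convex set which misses the open $\varepsilon$-ball. By the Hahn–Banach theorem, some bounded bilinear form $b$ is at most $-\varepsilon$ on this set. For $Q(x)=b(x,x)$ we get

$$Q(u_n)-\lambda Q(z)\le-\varepsilon\qquad(n\ge N,\ z\in\Gamma,\ \lambda\ge0).$$

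So $Q\ge0$ on $\Gamma$ and $\limsup Q(u_n)<0$. ∎

In a Hilbert space the tensors can be eliminated.

**DEFINITION 2.3.** *Let $X$ be a Hilbert space, let the unit vectors $u_n$ converge weakly to $u$, and let $V$ be their closed linear span. The sequence is approximated in span by $\Gamma$ if there are unit vectors $z_k\in\Gamma$ with*

$$d(z_k,V)\to0,\qquad |\langle z_k,u\rangle|\to\|u\|^2. \tag{2.4}$$

Thus $\Gamma$ need only come close to suitable linear combinations of the $u_n$. If $d(u_n,\Gamma)\to0$, the sequence is clearly strictly approximated in the mean and, in the setting of Definition 2.3, approximated in span.

**THEOREM 2.2.** *Let $X$ be a Hilbert space and let the unit vectors $u_n$ converge weakly to $u$.*

a) *If $(u_n)$ is not approximated in span by $\Gamma$, there is a form $Q$, non-negative on $\Gamma$, with $\lim Q(u_n)<0$.*

b) *Suppose that every subsequence of $(u_n)$ is approximated in span by $\Gamma$. Let $Q_1,\dots,Q_p$ be forms with $Q_i(u_n)\to q_i$. Then for each $\varepsilon>0$ there is a unit vector $z\in\Gamma$ with $|Q_i(z)-q_i|<\varepsilon$ for all $i$.*

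Part a) uses a connectedness argument of the kind familiar from Finsler's lemma. Part b) uses the classical selection of an almost orthogonal subsequence.

*Proof.* a) Put

$$R(x)=\langle x,u\rangle^2-\|u\|^4\|x\|^2,\qquad \Gamma_\delta=\{z\in\Gamma\mid \|z\|=1,\ d(z,V)\le\delta\}.$$

Then $\|R\|\le1$ and $R(u_n)\to0$. As (2.4) is impossible, there is $\delta\in(0,1)$ with $|R|\ge\delta$ on $\Gamma_\delta$.

Let $\eta=\delta^2/2$. We claim that $R$ does not change sign on $\Gamma_\eta$. Otherwise there are $x,y\in\Gamma_\eta$ with $R(x)\ge\delta$ and $R(y)\le-\delta$, so that

$$2\delta\le R(x+y,x-y)\le2\|x+y\|.$$

Since $x,y$ are unit vectors, the point of the segment $[x,y]$ nearest to $0$ is its midpoint. Every point of the segment therefore has norm at least $\delta/2$. The form $R$ vanishes at some point $w$ of the segment. By convexity, $w\in\Gamma$ and $d(w,V)\le\eta$. Hence $w/\|w\|\in\Gamma_\delta$, a contradiction.

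Choose $\theta=\pm1$ with $\theta R\ge\delta$ on $\Gamma_\eta$, which may be empty, and set

$$Q(x)=\theta R(x)-\delta\|x\|^2+2\eta^{-2}d(x,V)^2 .$$

This form is non-negative on $\Gamma_\eta$. At the other unit vectors of $\Gamma$ it is at least $-1-\delta+2>0$. Finally, $Q(u_n)\to-\delta$.

b) Put $s=(1-\|u\|^2)^{1/2}$. If $s=0$, then $u_n\to u$ in norm and, with suitable signs, $\pm z_k\to u$. The assertion follows.

Let $s>0$, and let $v_n$ be the component of $u_n$ orthogonal to $u$. Then $u_n-u-v_n\to0$ and $\|v_n\|\to s$. After omitting finitely many terms, put $e_n=v_n/\|v_n\|$. These vectors tend weakly to $0$. Consequently $Q_i(e_n)$ converges to a number $r_i$, and

$$q_i=Q_i(u)+s^2r_i .$$

Put also $Q_0=\|\cdot\|^2$ and $r_0=1$. Fix $\gamma\in(0,1/2]$. By weak convergence we can select inductively a subsequence, again denoted by $(e_n)$, such that for $i=0,\dots,p$,

$$\sum_n|Q_i(u,e_n)|+\sum_{n\ne m}|Q_i(e_n,e_m)|+\sup_n|Q_i(e_n)-r_i|\le\gamma .$$

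For a finite sum $w=\sum a_ne_n$ this gives $|Q_i(w)-r_i\sum a_n^2|\le\gamma\sum a_n^2$. The case $i=0$ yields

$$\sum a_n^2\le2\Big\|\sum a_ne_n\Big\|^2, \tag{2.5}$$

and therefore

$$\big|Q_i(w)-r_i\|w\|^2\big|\le2\gamma(1+|r_i|)\|w\|^2,\qquad |Q_i(u,w)|\le2\gamma\|w\|. \tag{2.6}$$

By continuity, (2.6) holds on the closed span $W$ of the selected $e_n$.

The corresponding subsequence of $(u_n)$ lies in the orthogonal sum $\mathbb Ru+W$. Take vectors $z_k$ satisfying (2.4) for this subsequence, and let $w_k$ be the projection of $\pm z_k$ onto $W$, the sign being chosen so that $\langle\pm z_k,u\rangle\ge0$. Then

$$\pm z_k=u+w_k+o(1),\qquad \|w_k\|\to s .$$

Since forms are even, (2.6) gives

$$\limsup_k|Q_i(z_k)-q_i|\le 2\gamma(3+|r_i|).$$

The numbers $r_i$ do not depend on $\gamma$, which can be taken arbitrarily small. ∎

## § 3. SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS FOR PROBLEM (I)

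From now on $F$ is twice Fréchet differentiable at $\bar x$. We fix $g\in X^*$, which will be the derivative of the objective, and a Lagrange multiplier $\Lambda\in Y^*$:

$$\Lambda\in K(\bar y)^*,\qquad g-A^*\Lambda\in C(\bar x)^*. \tag{3.1}$$

The star on a cone denotes the set of continuous linear functionals which are non-negative on it. If $K$ is a cone, the first relation means that $\Lambda\in K^*$ and $\langle\Lambda,\bar y\rangle=0$.

A functional $f$ is *admissible* if it is twice Fréchet differentiable at $\bar x$ and $f'(\bar x)=g$. The Hessian of its Lagrangian $f-\langle\Lambda,F\rangle$ is the form

$$H_f(h)=f''(\bar x)(h,h)-\langle\Lambda,F''(\bar x)(h,h)\rangle .$$

We say that $f$ has *quadratic growth* if, for some $\alpha>0$, we have $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|^2$ for all $x\in M$ near $\bar x$. Put

$$S(x)=\langle g-A^*\Lambda,x-\bar x\rangle+\langle\Lambda,F(x)-\bar y\rangle .$$

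Then $S\ge0$ on $M$, and Taylor's formula for the Lagrangian gives

$$f(x)-f(\bar x)=S(x)+\tfrac12H_f(x-\bar x)+o(\|x-\bar x\|^2). \tag{3.2}$$

A feasible sequence is called *critical* if $\langle g,x_n-\bar x\rangle/t_n^2$ is bounded above. Since $S(x)=\langle g,x-\bar x\rangle+O(\|x-\bar x\|^2)$, this is equivalent to boundedness of the non-negative numbers

$$\beta_n=S(x_n)/t_n^2 .$$

Lastly, a *generalized multiplier* is a pair $\omega=(\lambda,\mu)\in\mathbb R_+\times K(\bar y)^*$ with $\lambda g-A^*\mu\in C(\bar x)^*$. We denote by $H_{f,\omega}$ the Hessian of $\lambda f-\langle\mu,F\rangle$ at $\bar x$.

**THEOREM 3.1.** *Let (3.1) hold, and suppose that some form is coercive on $\Gamma$. The following statements are equivalent:*

(i) *$\bar x$ is a local solution of Problem (I) for every admissible polynomial $f$ of degree at most two such that $H_f$ is coercive on $\Gamma$;*

(ii) *every admissible $f$ such that $H_f$ is coercive on $\Gamma$ has quadratic growth;*

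(iii) *the directions of every critical sequence are approximated in the mean by $\Gamma$, and strictly so if $\beta_n\to0$.*

*If $X$ is a Hilbert space, they are also equivalent to each of the following:*

(iv) *whenever the directions of a critical sequence converge weakly, they are approximated in span by $\Gamma$;*

(v) *an admissible $f$ has quadratic growth whenever there are $\sigma>0$ and a non-empty norm-compact set $\Omega$ of generalized multipliers such that*

$$\max_{\omega\in\Omega}H_{f,\omega}(z)\ge\sigma\|z\|^2\quad\text{for all } z\in\Gamma .$$

*Remark 3.1.* The assumption on $\Gamma$ only excludes the case where the test can never be applied. It always holds in a Hilbert space. No regularity of $\bar x$ and no weak semicontinuity of the Hessian is assumed.

*Proof of Theorem 3.1.* If an admissible $f$ does not have quadratic growth, there is a feasible sequence with

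$$f(x_n)-f(\bar x)\le\varepsilon_nt_n^2,\qquad 0<\varepsilon_n\to0. \tag{3.3}$$

By Taylor's formula this sequence is critical, and so are its subsequences.

(i) ⇔ (ii). Clearly (ii) implies (i). Suppose that $H_f(z)\ge\sigma\|z\|^2$ on $\Gamma$ with $\sigma>0$, and that (3.3) holds. After changing the $\varepsilon_n$, we may replace $f$ by its Taylor polynomial of degree two. Pass to a subsequence with $\sum\varepsilon_n\le\sigma/8$. Take $\varphi_n\in X^*$ with $\|\varphi_n\|=\varphi_n(u_n)=1$, and put

$$\tilde f(x)=f(x)-2\sum_n\varepsilon_n\varphi_n(x-\bar x)^2 .$$

This polynomial is admissible, and $H_{\tilde f}(z)\ge\frac\sigma2\|z\|^2$ on $\Gamma$. But $\tilde f(x_n)-\tilde f(\bar x)\le-\varepsilon_nt_n^2<0$, so (i) fails.

(ii) ⇒ (iii). Take a critical sequence. If $Q$ is coercive on $\Gamma$ and $\nu>0$, then $f(x)=S(x)+\nu Q(x-\bar x)$ is admissible and $H_f=2\nu Q$. By (ii),

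$$\liminf\,(\beta_n+\nu Q(u_n))>0. \tag{3.4}$$

As $(\beta_n)$ is bounded and $\nu$ is arbitrary, $\liminf Q(u_n)\ge0$.

Fix a form $Q_0$ coercive on $\Gamma$. If $Q$ is merely non-negative on $\Gamma$, apply the last inequality to $Q+\varepsilon Q_0$ and let $\varepsilon\to0$. Again $\liminf Q(u_n)\ge0$. By Lemma 2.1, the directions are approximated in the mean.

If $\beta_n\to0$, then (3.4) gives $a>0$ with $Q_0(u_n)\ge2a$ for large $n$. For $N$ large and $\varepsilon\|Q_0\|\le a$, the first inequality of (2.2) implies

$$\|Q_0\|\sum\|z_j\|^2\ge\sum Q_0(z_j)\ge a .$$

So the approximation is strict.

(iii) ⇒ (ii). Suppose that $H_f(z)\ge\sigma\|z\|^2$ on $\Gamma$ with $\sigma>0$, and that (3.3) holds. Pass to a subsequence with $\beta_n\to\beta\ge0$ and $H_f(u_n)\to q$. By (3.2), $\beta+q/2\le0$. By (iii) and (2.3), $q\ge0$. Hence $\beta=q=0$. The approximation is then strict, and (2.3) gives $q>0$, a contradiction.

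Now let $X$ be a Hilbert space.

(iii) ⇒ (iv). This follows from Lemma 2.1 and Theorem 2.2 a).

(iv) ⇒ (v). The map $\omega\mapsto H_{f,\omega}$ is norm-continuous. By compactness there are $\omega_1,\dots,\omega_p\in\Omega$ such that the forms $Q_i=H_{f,\omega_i}$ satisfy

$$\max_iQ_i(z)\ge\tfrac\sigma2\|z\|^2\qquad(z\in\Gamma). \tag{3.5}$$

Write $\omega_i=(\lambda_i,\mu_i)$. As in (3.2), for $x\in M$ we have

$$\lambda_i(f(x)-f(\bar x))\ge\tfrac12Q_i(x-\bar x)+o(\|x-\bar x\|^2).$$

If (3.3) holds, we may therefore pass to a subsequence such that $(u_n)$ converges weakly and $Q_i(u_n)\to q_i\le0$ for every $i$. All further subsequences are critical, so (iv) allows us to apply Theorem 2.2 b). We obtain a unit vector $z\in\Gamma$ with $Q_i(z)<\sigma/2$ for all $i$. This contradicts (3.5).

(v) ⇒ (ii). Take $\Omega=\{(1,\Lambda)\}$. ∎

Letting $g$ and $\Lambda$ vary, we obtain the exact substitute for the regularity assumption of [1].

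**COROLLARY 3.1.** *Fix the constraints and $\bar x$, and suppose that some form is coercive on $\Gamma$. The following statements are equivalent:*

(i) *for every $f$ twice differentiable at $\bar x$ and every $\Lambda$ satisfying (3.1) with $g=f'(\bar x)$, coercivity of $H_f$ on $\Gamma$ implies that $\bar x$ is a local solution;*

(ii) *the directions of every feasible sequence are strictly approximated in the mean by $\Gamma$.*

*In a Hilbert space they hold if and only if the directions of a feasible sequence are approximated in span by $\Gamma$ whenever they converge weakly.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, apply that theorem with $g=0$ and $\Lambda=0$. Every feasible sequence is then critical, with $\beta_n=0$. ∎

*Remark 3.2.* At a regular point, (ii) holds for $\Gamma=L$ by Theorem 2.1. So Corollary 3.1 contains [1, Theorem 3.1]. Example 4.1 will show that (ii) is strictly weaker even than approximation in the sense of Definition 2.1.

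Regularity involves $F$ only through $\bar y$ and $A$. In a Hilbert space we can also find the weakest assumption of this kind. The *critical cone* is

$$L_g=\{u\in\operatorname{cl}C(\bar x)\mid Au\in\operatorname{cl}K(\bar y),\ \langle g,u\rangle\le0\}.$$

Consider the sequences $x_n\to\bar x$, $x_n\neq\bar x$, such that

$$x_n\in C,\qquad d(\bar y+A(x_n-\bar x),K)+\langle g,x_n-\bar x\rangle_+=O(t_n^2), \tag{3.6}$$

where $a_+=\max\{a,0\}$. Every critical sequence satisfies (3.6). Since closed convex sets are weakly closed, any weak limit of the directions of a sequence satisfying (3.6) belongs to $L_g$.

**THEOREM 3.2.** *Let $X$ be a Hilbert space. Fix $C,K,\bar x,\bar y,A,g,\Lambda$ satisfying (3.1), and let $L_g\subset\operatorname{cl}\Gamma$. Consider the pairs $(f,F)$, twice differentiable at $\bar x$, such that $F(\bar x)=\bar y$, $F'(\bar x)=A$, $f'(\bar x)=g$ and $H_f$ is coercive on $\Gamma$. The following statements are equivalent:*

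(i) *quadratic growth holds for every such pair;*

(ii) *$\bar x$ is a local solution for every such pair of polynomials of degree at most two;*

(iii) *whenever the directions of a sequence satisfying (3.6) converge weakly, they are approximated in span by $\Gamma$.*

*Proof.* By Theorem 3.1, (iii) implies (i), which implies (ii).

Let a sequence violate (iii), and let $u$ be the weak limit of its directions. No subsequence of $(u_n)$ is approximated in span, since passing to a subsequence can only decrease $V$. Moreover $\|u\|<1$. Indeed, $u\in V\cap\operatorname{cl}\Gamma$, so $\|u\|=1$ would give (2.4).

Define $v_n,e_n$ as in the proof of Theorem 2.2 b), and pass to a subsequence satisfying (2.5), with closed span $W$. Extend the coordinate functionals of $(e_n)$ to $W$ by continuity, and by zero on $W^\perp$. We obtain $e_n^*\in X^*$ with

$$\sum_n e_n^*(h)^2\le2\|h\|^2,\qquad e_n^*(u_m)=\|v_m\|\,\delta_{nm}.$$

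By (3.6) there is a bounded sequence $(y_n)$ with $\bar y+t_nAu_n+t_n^2y_n\in K$. Since $\inf\|v_n\|>0$, the formula

$$F(\bar x+h)=\bar y+Ah+\sum_n\|v_n\|^{-2}e_n^*(h)^2\,y_n$$

defines a continuous polynomial of degree at most two, and $F(x_n)\in K$. For this $F$, the sequence $(x_n)$ is critical and violates statement (iv) of Theorem 3.1. So statement (i) of that theorem fails, and with it the present statement (ii). ∎

## § 4. SUFFICIENT OPTIMALITY CONDITIONS FOR TWO CLASSES OF MATHEMATICAL PROGRAMMING PROBLEMS

We first return to arbitrary Banach spaces and consider

$$(\mathrm{II})\ \begin{cases}\text{minimize } f_0(x),\\ \text{subject to } F(x)=0,\ f_i(x)\le0\quad(i=1,\dots,m),\end{cases}$$

at a feasible point $\bar x$ where all the inequalities are active. Fix $A=F'(\bar x)$, $g_i=f_i'(\bar x)$ $(i=0,\dots,m)$, and multipliers $\lambda_i\ge0$, $y^*\in Y^*$ with

$$g_0+\sum_{i=1}^m\lambda_ig_i+A^*y^*=0 .$$

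The Lagrangian is $f_0+\sum\lambda_if_i+\langle y^*,F\rangle$, and the critical cone is

$$L_0=\{u\mid Au=0,\ \langle g_i,u\rangle\le0,\ i=0,\dots,m\}.$$

We need Hoffman's lemma, applied to $A$ as a map onto its range.

**LEMMA 4.1** ([5]; see also [1, Lemma 4.1]). *If $AX$ is closed, there is $\kappa$ such that for all $u\in X$,*

$$d(u,L_0)\le\kappa\Big(\|Au\|+\sum_{i=0}^m\langle g_i,u\rangle_+\Big).$$

The implication (i) ⇒ (ii) below is classical [5], [6]. The converse shows that the test fails for *every* operator with non-closed range, unless it is vacuous.

**THEOREM 4.1.** *Suppose that some form is coercive on $L_0$. Consider all data of Problem (II), twice differentiable at $\bar x$, which have the above first derivatives and for which the Hessian of the Lagrangian is coercive on $L_0$. The following statements are equivalent:*

(i) *$AX$ is closed;*

(ii) *quadratic growth holds for all such data;*

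(iii) *$\bar x$ is a local solution for all such data which are polynomials of degree at most two.*

*Proof.* Under (i), Lemma 4.1 gives $d(u_n,L_0)\to0$ for every critical sequence, so (ii) follows from Theorem 3.1. Clearly (ii) implies (iii).

Suppose that $AX$ is not closed, and let $Q_0$ be coercive on $L_0$. The closed subspace $E=\ker A\cap\bigcap_{i=0}^m\ker g_i$ lies in $L_0$, so $Q_0$ makes it a Hilbert space with an equivalent norm. Representing the functional $Q_0(x,\cdot)|_E$ by Riesz's theorem gives a bounded projection of $X$ onto $E$. As $E$ has finite codimension in $\ker A$, there is also a bounded projection $\Pi$ of $X$ onto $\ker A$.

The operator $A$ is not bounded below on any closed subspace $Z$ of finite codimension in $\ker\Pi$. Otherwise $AX$ would be the sum of the closed space $AZ$ and a finite-dimensional space, and hence closed.

We can therefore choose inductively unit vectors

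$$u_n\in\ker\Pi\cap\bigcap_{i=0}^m\ker g_i\cap\bigcap_{j<n}\ker\varphi_j,\qquad \|Au_n\|\le16^{-n},$$

and functionals

$$\varphi_n=\psi_n-\sum_{j<n}\psi_n(u_j)\varphi_j,\qquad\text{where }\psi_n\in X^*,\ \|\psi_n\|=\psi_n(u_n)=1 .$$

Then $\varphi_n(u_k)=\delta_{nk}$ and $\|\varphi_n\|\le2^{n-1}$. With $h=x-\bar x$, put

$$F(x)=Ah-\sum_n2^n\varphi_n(h)^2Au_n,\qquad f_i(x)=\langle g_i,h\rangle\quad(i=1,\dots,m),$$

$$f_0(x)=-\sum_{i=1}^m\lambda_if_i(x)-\langle y^*,F(x)\rangle+Q_0(\Pi h)-\varepsilon\sum_n8^{-n}\varphi_n(h)^2 .$$

These are continuous polynomials of degree at most two with the prescribed derivatives. The Lagrangian consists of the last two terms of $f_0$, so its Hessian is coercive on $L_0$ for small $\varepsilon>0$. The points $x_n=\bar x+2^{-n}u_n$ satisfy $F(x_n)=0$ and $f_i(x_n)=0$ for $i\ge1$, whereas

$$f_0(x_n)=-\varepsilon\,32^{-n}<0=f_0(\bar x).$$

Thus (iii) fails. ∎

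Next we describe the critical cones in a Hilbert space for which no assumption on the constraints is needed.

**THEOREM 4.2.** *Let $\Gamma$ be a closed convex cone in a Hilbert space $X$. The following statements are equivalent:*

(i) *in every Problem (I) on $X$ with data twice differentiable at $\bar x$, a multiplier (3.1) and critical cone $L_g=\Gamma$, coercivity of $H_f$ on $\Gamma$ implies that $\bar x$ is a local solution;*

(ii) *every infinite-dimensional closed subspace of $X$ contains unit vectors $w_k$ with $d(w_k,\Gamma)\to0$.*

*Proof.* Assume (ii). We verify statement (iv) of Theorem 3.1. Let the directions of a critical sequence converge weakly to $u$, and let $V$ be their closed span. Then $u\in V\cap\Gamma$. If $\|u\|=1$, take $z_k=u$.

Otherwise the convergence is not strong, so $V\cap u^\perp$ is infinite-dimensional. Take $w_k$ in this subspace as in (ii). The unit vectors $u+(1-\|u\|^2)^{1/2}w_k$ lie in $V$ and have inner product $\|u\|^2$ with $u$. Their distance from $\Gamma$ tends to $0$, because $\Gamma$ is a convex cone. This gives (2.4).

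If (ii) fails, there are $\delta>0$ and an orthonormal sequence $(e_n)$ such that $d(w,\Gamma)\ge\delta\|w\|$ on its closed span $W$. Let $P$ be the orthogonal projection onto $W$. Then

$$\|z-Pz\|\ge\delta\|Pz\|\qquad(z\in\Gamma). \tag{4.1}$$

Let $J$ be the bounded injective operator with $J=I$ on $W^\perp$ and $Je_n=e_n/n$. By (4.1), a sequence in $\Gamma$ is bounded whenever its image under $J$ is bounded. By weak compactness, $K=J\Gamma$ is a closed convex cone. Take $C=Y=X$, $\bar x=0$, $\Lambda=0$ and

$$F(x)=Jx-\sum_n\langle x,e_n\rangle^2e_n,\qquad f(x)=2\delta^{-2}\|x-Px\|^2-\|Px\|^2 .$$

The critical cone is $J^{-1}K=\Gamma$, and $H_f=2f$ is coercive on it by (4.1). But $F(e_n/n)=0\in K$ and $f(e_n/n)<0$. So (i) fails. ∎

*Remark 4.1.* Let $T$ be a bounded operator from a Hilbert space $X_1$ into a Banach space, and let

$$\Gamma=\{(\tau,x)\in\mathbb R\times X_1\mid\|Tx\|\le\tau\}.$$

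The distance from $(0,x)$ to $\Gamma$ lies between $\|Tx\|/(1+\|T\|)$ and $\|Tx\|$. Hence (ii) holds exactly when $T$ is bounded below on no infinite-dimensional subspace, that is, when $T$ is strictly singular. This is so for the inclusion of $\ell^2$ into $\ell^p$ with $p>2$, but not for the identity of $\ell^2$.

We end with a problem which is covered neither by the approximation property of [1], [2] nor by the results for weakly lower semicontinuous Hessians.

**EXAMPLE 4.1.** Let $X=\mathbb R\times\ell^2$, $C=\mathbb R\times\ell^2_+$, $Y=\ell^2$, $K=\ell^2_+$, $\bar x=0$ and

$$F(\tau,x)=\Big(\frac{\tau-x_i}{i}+x_i^2\Big)_{i\ge1}.$$

Then $L=\{(\tau,x)\mid0\le x_i\le\tau\text{ for all }i\}$. Let $(e_n)$ be the standard basis of $\ell^2$. The points $(0,e_n/n)$ are feasible, and $d((0,e_n),L)=1/\sqrt2$. So $M$ is not approximated by $L$, and by Theorem 2.1 the point $\bar x$ is not regular.

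Nevertheless, the condition of Corollary 3.1 holds for $\Gamma=L$. Let the directions $(\tau_n,x^n)$ of a feasible sequence converge weakly to $u=(\tau,x)$, and let $V$ be their closed span. Then $u\in V\cap L$. We may assume that $s=(1-\|u\|^2)^{1/2}>0$, since otherwise $z_k=u$ satisfies (2.4).

The vectors $x^n-x$ tend weakly to $0$, their norms tend to $s$, and $d((0,x^n-x),V)\to0$. Their negative parts are dominated by $x$ and tend to $0$ coordinatewise, hence in norm. By passing to a subsequence, truncating and rescaling, we obtain disjointly supported vectors $p^k\in\ell^2_+$ with

$$\|p^k\|=s,\qquad d((0,p^k),V)\le2^{-k}.$$

Put

$$w^k=k^{-1/2}(p^{k+1}+\dots+p^{2k}),\qquad z_k=(\tau+sk^{-1/2},\ x+w^k).$$

Then $\|w^k\|=s$ and $0\le w^k_i\le sk^{-1/2}$. Hence $z_k\in L$ and $w^k\to0$ weakly. It follows that $\|z_k\|\to1$, $d(z_k,V)\to0$ and $\langle z_k,u\rangle\to\|u\|^2$. Normalizing $z_k$ gives (2.4).

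Thus, for these constraints, the second-order test of [1] is valid for every twice differentiable objective. For instance,

$$f(\tau,x)=4\tau^2-3x_1^2+\|x\|^2+4\sum_{i\ge1}x_{2i-1}x_{2i}$$

is coercive on $L$, and so passes the test with $\Lambda=0$. It is negative at $(0,e_1)\in C$. It also equals $-2$ along the weakly null sequence $(0,e_{2n-1}-e_{2n})$, $n\ge2$, so its Hessian is not weakly lower semicontinuous and in particular is not a Legendre form.
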